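# A Short Proof of the Margin Bounds for Threshold Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony (2004) bounded the error of a threshold decision list in terms of the margins achieved by its hyperplanes. His bounds do not involve the dimension, and they hold simultaneously for all lengths and all margins. We give an elementary proof of this theorem, with smaller constants. The idea is to guess a run of the perceptron algorithm, taking each update point either from the sample or from the underlying distribution. The only result quoted is Chernoff's bound for a single binomial variable. No symmetrization, covering numbers, discretization of the margin vector or PAC-Bayesian theorem is needed. The same proof applies to perceptron decision trees, and for multilevel threshold functions it gives a bound that is independent of the number of levels.

**Keywords:** Threshold decision lists, generalization error, large margin bounds, perceptron algorithm, sample compression, perceptron decision trees

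## 1. Introduction

A threshold decision list classifies a point by applying linear tests in turn until one succeeds. The main theorem of Anthony (2004, Theorem 10) says that such a list generalizes well if most training examples are classified correctly and lie far from its hyperplanes. Our purpose is to prove this theorem as simply as we can.

The proof rests on one observation. The perceptron algorithm approximates a large-margin hyperplane in few updates, provided it is always handed a point at which the approximation is still poor. If such a point lies in a sample of size $m$, a random index finds it with probability at least $1/m$. If such points have probability at least $1/m$ under the data distribution, a fresh draw does equally well. So blind guessing has a quantifiable chance of imitating any given large-margin list, on the sample and on the distribution at once. This chance exceeds the chance that the guessed classifier overfits, and hence some imitation does not overfit.

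### 1.1 Outline of the Paper

The remainder of this section describes the classifiers and earlier work. Section 2 fixes the probabilistic model. Section 3 proves the main theorem, compares the proof with existing ones, and extends it to trees. Section 4 treats multilevel threshold functions, and Section 5 contains closing remarks.

### 1.2 Threshold Decision Lists

A *threshold decision list* with $k\ge1$ terms is a sequence
$$h=(t_1,c_1),\dots,(t_k,c_k).$$
Each $c_i$ is $0$ or $1$, and each test $t_i$ is given by a unit vector $w_i\in\mathbb R^n$ and a threshold $\theta_i\in\mathbb R$. A point $x$ passes $t_i$ when $\langle w_i,x\rangle\ge\theta_i$. The value $h(x)$ is the label $c_i$ of the first test passed, and is $0$ if none is passed.

A *perceptron decision tree* is a binary tree with such a test at each decision node and a label at each leaf. A *multilevel threshold function* is a list whose hyperplanes are all parallel.

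### 1.3 Related Work

Anthony's proof develops the method of Shawe-Taylor and Cristianini (1998) and Bennett et al. (2000), and relies on a covering number bound of Zhang (2002). We know of no other published proof for lists. For a single hyperplane, the shortest proofs we know that give both the $1/\sqrt m$ and the $1/m$ rates are PAC-Bayesian (Langford and Shawe-Taylor, 2002; McAllester, 2003; Biggs and Guedj, 2022). Larsen and Schalburg (2025) obtain the optimal bound for one hyperplane by a longer argument.

Several of our ingredients are borrowed.

- The count of updates is the classical perceptron argument (Agmon, 1954; Novikoff, 1962). Zhang's covering bound also comes from a mistake bound.
- Conditioning on the few sample points that a classifier uses is the sample compression argument of Littlestone and Warmuth (1986).
- Applying Markov's inequality to an average over random classifiers comes from McAllester (1999). Laviolette and Marchand (2007) combined it with compression.
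- Guessing the updates of an online learner appears in Ben-David et al. (2009) and Bun et al. (2020). Random constructions that approximate each fixed hypothesis are studied by Hopkins et al. (2022).
- Comparing classifiers at half the margin (Bartlett, 1998; Schapire et al., 1998) and absorbing the margin into the weights (as in Biggs and Guedj, 2022) are standard.

The closest arguments are the perceptron compression bounds of Graepel et al. (2005) and Moran et al. (2018). These control the classifier that the perceptron outputs, whereas Anthony's theorem concerns every classifier with large margins. What we add, and have not seen used for this purpose, is to let the guessed perceptron update on points from the distribution as well as from the sample. This transfers the bound to the classifier being imitated.

## 2. Generalization Error

Fix $R>0$, and let $B_R=\{x\in\mathbb R^n:\|x\|\le R\}$ and $Z=B_R\times\{0,1\}$. Let $P$ be a Borel probability measure on $Z$, and let the sample $s\in Z^m$ be drawn from $P^m$. For $E\subseteq Z$, we write $P_s(E)$ for the fraction of entries of $s$ that lie in $E$. The *error* of a classifier $h$ is
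$$\mathrm{er}_P(h)=P\{(x,b):h(x)\ne b\}.$$

We use Chernoff's bound in the following form. If $Y$ is binomial with parameters $m$ and $r$, and $\tau>0$, then
$$\Pr\left(\frac Ym<r-\sqrt{\frac{2\tau r}{m}}\right)\le e^{-\tau}.\tag{1}$$
This is the inequality $\Pr(Y\le(1-\eta)mr)\le e^{-\eta^2mr/2}$ for $0<\eta<1$ (Angluin and Valiant, 1979), with $\eta=\sqrt{2\tau/(mr)}$. When $r=0$ or $\eta\ge1$, the event in (1) is empty.

## 3. Margin-Based Error Bounds for Threshold Decision Lists

### 3.1 Definition of Margin Error

We use the same notion of margin as Anthony (2004).

**Definition 1** *Let $h$ be a threshold decision list with $k$ terms, and let $\Gamma=(\gamma_1,\dots,\gamma_k)\in(0,R]^k$. The example $(x,b)$ has margin $\Gamma$ under $h$ if $h(x)=b$ and $|\langle w_i,x\rangle-\theta_i|\ge\gamma_i$ for every $i$. The margin error $\mathrm{er}_s^\Gamma(h)$ is the fraction of entries of $s$ that do not have margin $\Gamma$. We write*
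$$\Delta=\sum_{i=1}^k\frac{R^2}{\gamma_i^2}.$$

Note that $\Delta\ge k\ge1$. In Anthony's notation, $\Delta=R^2D(\Gamma)$.

### 3.2 Rescaling the Tests

We first rescale the tests so that every margin becomes $2$, and let the list abstain when a test value is within $1$ of zero. By a *rule* with $k$ arguments we mean a Borel function $\varphi:\mathbb R^k\to\{0,1,*\}$, where $*$ denotes abstention. The next lemma records all that we shall use about lists.

**Lemma 2** *There are a continuous map $x\mapsto\bar x$ from $B_R$ into a Euclidean unit ball and, for each integer $N\ge16$, a nonempty set $\Phi_N$ of at most $2^N$ rules, each with at most $N/16$ arguments, such that the following holds. Given $h$ and $\Gamma$, let $N=\lfloor16\Delta\rfloor$. Then there are $\varphi\in\Phi_N$ and vectors $u_i$, one for each argument of $\varphi$, such that $\sum_i\|u_i\|^2\le16\Delta$ and*
$$(x,b)\text{ has margin }\Gamma\ \Longrightarrow\ \varphi(y)=b\ \Longrightarrow\ h(x)=b\tag{2}$$
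*whenever $(x,b)\in Z$ and $|y_i-\langle u_i,\bar x\rangle|<1$ for all $i$.*

**Proof:** A label sequence $c_1,\dots,c_k$ defines a rule as follows. Output $*$ if some $|y_i|<1$. Otherwise output $c_i$ for the first $i$ with $y_i>0$, or $0$ if there is none. Let $\Phi_N$ consist of these rules for $1\le k\le N/16$. There are fewer than $2^{N/16+1}\le 2^N$ of them. Given $h$ and $\Gamma$, let $\varphi$ be the rule defined by the labels of $h$. It lies in $\Phi_N$ because $k\le\Delta$.

If $|\theta_i|>R$, the $i$th test is constant on $B_R$, and we replace $(w_i,\theta_i)$ by $(0,\pm R)$, keeping the sign of $\theta_i$. This leaves $h$ unchanged on $B_R$, and the $i$th margin condition then holds everywhere. So we may assume that $\|w_i\|\le1$ and $|\theta_i|\le R$. Put
$$\bar x=\frac{(x,-R)}{\sqrt2\,R},\qquad u_i=\frac{2\sqrt2}{\gamma_i}\,(Rw_i,\theta_i).$$
Then $\|\bar x\|\le1$, $\|u_i\|^2\le16R^2/\gamma_i^2$, and
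$$a_i:=\langle u_i,\bar x\rangle=\frac{2(\langle w_i,x\rangle-\theta_i)}{\gamma_i}.$$

Suppose that $|y_i-a_i|<1$ for all $i$. If $\varphi(y)\ne*$, then each $|y_i|\ge1$, so each $a_i$ is nonzero with the sign of $y_i$, and $\varphi(y)=h(x)$. If $(x,b)$ has margin $\Gamma$, then each $|a_i|\ge2$, so $\varphi(y)\ne*$. These two facts give (2). ■

### 3.3 Uniform Margin-based Bounds

For $\delta\in(0,1)$, define
$$\varepsilon(\Delta)=\frac2m\left(33\,\Delta\ln(3m)+\ln\frac1\delta\right).$$

**Theorem 3** *With probability at least $1-\delta$, the sample $s\in Z^m$ is such that the following hold for all $k\in\mathbb N$, all $\Gamma\in(0,R]^k$ and all threshold decision lists $h$ with $k$ terms:*

1. $\mathrm{er}_P(h)<\mathrm{er}_s^\Gamma(h)+\sqrt{\varepsilon(\Delta)}$;
2. *if $\mathrm{er}_s^\Gamma(h)=0$, then $\mathrm{er}_P(h)<\varepsilon(\Delta)$.*

**Proof:** Let $\nu=(P+P_s)/2$. For an integer $N$ with $16\le N\le m$, a *run of length $N$* is the following random experiment. Choose a rule $\varphi'$ uniformly from $\Phi_N$, let $k'$ be its number of arguments, and set $v_1=\dots=v_{k'}=0$. Then take $N$ steps, each with new independent choices:

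> choose $i\in\{1,\dots,k'\}$ and $\sigma\in\{-1,0,1\}$ uniformly, draw $(x,b)$ from $\nu$, and add $\sigma\bar x$ to $v_i$.

The final vectors determine the error set
$$E=\{(x,b)\in Z:\varphi'(\langle v_1,\bar x\rangle,\dots,\langle v_{k'},\bar x\rangle)\ne b\}.$$
Put $\tau=2N\ln m+\ln(m/\delta)$, and say that the run *overfits* if
$$P(E)>P_s(E)+\frac Nm+\sqrt{\frac{2\tau P(E)}m}.$$

*Runs rarely overfit.* We draw from $\nu$ by tossing a fair coin and taking either a fresh example from $P$ or a uniform index into $s$. The random choices of the run are then independent of $s$. Condition on these choices and on the at most $N$ entries of $s$ whose indices were chosen. Now $E$ is fixed, and the other entries are still independent with law $P$. If the chosen entries were redrawn, keeping $E$ fixed, the number of entries in $E$ would be binomial with parameters $m$ and $P(E)$, and would be at most $mP_s(E)+N$.

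By (1), the probability of overfitting, over both the sample and the run, is therefore at most $e^{-\tau}=(\delta/m)\,m^{-2N}$. Markov's inequality and a union bound over $N$ show that, with probability at least $1-\delta$, the sample satisfies
$$\Pr(\text{a run of length }N\text{ overfits}\mid s)<m^{-2N}\qquad\text{for all }16\le N\le m.\tag{3}$$

Fix such a sample, and take any $h$ and $\Gamma$. We may assume that $\varepsilon=\varepsilon(\Delta)\le1$, since otherwise both claims are trivial. Then $N=\lfloor16\Delta\rfloor$ lies between $16$ and $m$. Let $\varphi$ and $u_1,\dots,u_k$ be as in Lemma 2.

*Runs imitate $h$ more often than they overfit.* Consider a run of length $N$ with $\varphi'=\varphi$. At any moment, let
$$A=\{(x,b)\in Z:|\langle u_i-v_i,\bar x\rangle|\ge1\text{ for some }i\},$$
and call the current vectors *close* if $\nu(A)<1/(2m)$. If they are close, call the next step *good* when $\sigma=0$. If they are not, call it *good* when $\sigma\langle u_i-v_i,\bar x\rangle\ge1$. Every point of $A$ satisfies this inequality for some pair $(i,\sigma)$. So, whatever has happened before, a step is good with probability at least $1/(6km)$.

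A good step from vectors that are not close gives
$$\|u_i-v_i-\sigma\bar x\|^2=\|u_i-v_i\|^2-2\sigma\langle u_i-v_i,\bar x\rangle+\|\bar x\|^2\le\|u_i-v_i\|^2-1.$$
The sum $\sum_i\|u_i-v_i\|^2$ starts below $N+1$. After $N$ steps of this kind it is below $1$, and then $A$ is empty. A good step from close vectors changes nothing. Hence $N$ good steps always end with close vectors.

The probability that $\varphi'=\varphi$ and the final vectors are close is thus at least
$$2^{-N}(6km)^{-N}\ge m^{-2N},$$
because $12k\le N\le m$. By (3), some such run does not overfit.

*The bound passes to $h$.* Take this run, and write $r=P(E)$. Since $\nu(A)<1/(2m)$, the set $A$ contains no entry of $s$, and $P(A)<1/m$. Outside $A$, (2) applies with $y_i=\langle v_i,\bar x\rangle$. Its first implication gives $P_s(E)\le\mathrm{er}_s^\Gamma(h)$, and its second gives $\mathrm{er}_P(h)\le r+P(A)$. With $\beta=2\tau/m$, we therefore have
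$$\mathrm{er}_P(h)<r+\frac1m,\qquad r\le\mathrm{er}_s^\Gamma(h)+\frac Nm+\sqrt{\beta r}.\tag{4}$$
Put $\alpha=(N+1)/m$. As $N\le16\Delta$ and $\Delta\ge1$,
$$\beta+3\alpha\le\frac{66\Delta\ln m+2\ln(1/\delta)+51\Delta}{m}\le\varepsilon\le1.$$
For the first claim, (4) and $r\le1$ give
$$\mathrm{er}_P(h)-\mathrm{er}_s^\Gamma(h)<\alpha+\sqrt\beta\le\sqrt{\beta+3\alpha}\le\sqrt\varepsilon.$$
For the second, (4) and $\sqrt{\beta r}\le(\beta+r)/2$ give $r\le\beta+2N/m$. Hence $\mathrm{er}_P(h)<\beta+2\alpha\le\varepsilon$. ■

### 3.4 Comparison with Related Results

Theorem 10 of Anthony (2004) assumes that $R\ge1$ and $\Gamma\in(0,1]^k$, a range that Theorem 3 covers. In place of $\sqrt{\varepsilon(\Delta)}$ and $\varepsilon(\Delta)$, it has
$$\sqrt{\frac8m\left(2304\,\Delta\ln(8m)+\ln\frac2\delta+S\right)}\qquad\text{and}\qquad\frac2m\left(2304\,\Delta\log_2(8m)+\log_2\frac2\delta+S\right),$$
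where $S=2k+2\sum_i\ln\log_2(4/\gamma_i)>0$. Our bounds are smaller term by term, so both parts of that theorem follow. So do his Theorems 7 and 8, in which $k$ and $\Gamma$ are fixed in advance and the leading constant is $576$.

The original proof introduces a second sample, reduces to random swaps between the two samples, and invokes Zhang's covering theorem. The symmetrization and the swapping estimate are carried out separately for the two rates. A further theorem, on $k$-dimensional dyadic grids, then makes the result uniform in $\Gamma$. In our proof, the expansion of one square replaces the covering theorem, and one use of Chernoff's bound gives both rates. Uniformity in $k$ and $\Gamma$ costs only a union bound over the integer $N$.

One could instead adapt the PAC-Bayesian proof for one hyperplane (Biggs and Guedj, 2022) by perturbing every test. That proof is short once the PAC-Bayesian theorem is granted. Written out in full, it needs the change-of-measure inequality for relative entropy, an exponential moment bound for the binary divergence, and the convexity of that divergence. It then needs the relative entropy of two Gaussians, a Gaussian tail estimate to remove the perturbation, and inequalities to invert the divergence. From that approach we retain only the use of Markov's inequality. We need just one imitation that does not overfit, and its existence follows from comparing two probabilities.

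### 3.5 Bounds for Perceptron Decision Trees

The proof of Theorem 3 used lists only through Lemma 2 and the inequality $\Delta\ge1$. To treat another class, it is enough to check that lemma again.

Let $h$ be a perceptron decision tree with $k\ge1$ decision nodes, numbered in preorder. Let $\Gamma\in(0,R]^k$, and define $\Delta$ as before. We now say that $(x,b)$ has margin $\Gamma$ if $h(x)=b$ and $|\langle w_i,x\rangle-\theta_i|\ge\gamma_i$ at each node $i$ *on the path followed by $x$*, and we define $\mathrm{er}_s^\Gamma(h)$ accordingly.

**Theorem 4** *With probability at least $1-\delta$, both conclusions of Theorem 3 hold for all $k\in\mathbb N$, all $\Gamma\in(0,R]^k$ and all perceptron decision trees with $k$ decision nodes.*

**Proof:** A tree with labelled leaves defines a rule. Start at the root. At node $i$, output $*$ if $|y_i|<1$, and otherwise branch according to the sign of $y_i$. At a leaf, output its label. Let $\Phi_N$ consist of these rules for $1\le k\le N/16$. A preorder listing describes such a tree by $2k+1$ symbols, each of which is "decision node", "leaf 0" or "leaf 1". So $|\Phi_N|\le3^{N/8+2}\le2^N$.

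Define $\bar x$, $u_i$ and $a_i$ as in Lemma 2, let $\varphi$ be the rule of $h$, and suppose that $|y_i-a_i|<1$ for all $i$. Until it abstains, the rule follows the path of $x$, because $|y_i|\ge1$ forces $a_i$ to have the sign of $y_i$. If $(x,b)$ has margin $\Gamma$, then $|a_i|\ge2$ along this path, so the rule never abstains. Thus (2) holds, and the proof of Theorem 3 applies. ■

This implies Theorem 11 of Anthony (2004), which has larger bounds and requires the margin at every node. For lists, it shows that an example needs no margin from the tests that come after the first one it passes.

## 4. Margin-Based Error Bounds for Multilevel Threshold Functions

Let $h$ be a multilevel threshold function with unit normal $w$ and thresholds $\theta_1,\theta_2,\dots$. An example $(x,b)$ has margin $\gamma$ if $h(x)=b$ and $|\langle w,x\rangle-\theta_i|\ge\gamma$ for all $i$. Let $\mathrm{er}_s^\gamma(h)$ be the fraction of entries of $s$ without margin $\gamma$.

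**Theorem 5** *With probability at least $1-\delta$, the following hold for all $\gamma\in(0,R]$ and all multilevel threshold functions $h$, with any number of levels:*

1. $\mathrm{er}_P(h)<\mathrm{er}_s^\gamma(h)+\sqrt{\varepsilon(R^2/\gamma^2)}$;
2. *if $\mathrm{er}_s^\gamma(h)=0$, then $\mathrm{er}_P(h)<\varepsilon(R^2/\gamma^2)$.*

**Proof:** We check Lemma 2 with $\Delta=R^2/\gamma^2$ and rules of one argument. For $N\ge16$, let $J=\lfloor N/4\rfloor$. Let $[y]$ be the integer in $[-J,J]$ nearest to $y$, with ties broken downwards. Let $\Phi_N$ consist of the rules $y\mapsto f([y])$, where $f:\{-J,\dots,J\}\to\{0,1,*\}$. Then $|\Phi_N|\le3^{N/2+1}\le2^N$.

Given $h$ and $\gamma$, put $N=\lfloor16\Delta\rfloor$, $\bar x=x/R$, $u=3Rw/\gamma$ and $a=\langle u,\bar x\rangle$. Then $\|u\|^2=9\Delta$, and
$$|a|\le3\sqrt\Delta\le4\Delta-1\le J.$$
We can write $h(x)=\psi(a)$, where $\psi:\mathbb R\to\{0,1\}$ is constant on every interval that avoids the points $3\theta_i/\gamma$. Let $f(j)$ be the value of $\psi$ on $(j-3/2,\,j+3/2)$ if $\psi$ is constant there, and let $f(j)=*$ otherwise.

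Suppose that $|y-a|<1$, and let $j=[y]$. Since $|a|\le J$, we have $|j-a|<3/2$, so
$$a\in(j-3/2,\,j+3/2)\subseteq(a-3,\,a+3).$$
If $(x,b)$ has margin $\gamma$, then $\psi=b$ on $(a-3,a+3)$, and so $f(j)=b$. If $f(j)=b$, then $h(x)=\psi(a)=b$. This is (2), and the proof of Theorem 3 applies. ■

Theorem 5 implies Theorems 12–14 of Anthony (2004), under his standing assumption that $R\ge1\ge\gamma$. It also removes their term of order $k\ln(R/\gamma)$, where $k$ is the number of levels. For classifiers on an interval of the real line, bounds depending only on the width of the separation were given by Anthony and Ratsaby (2010).

## 5. Conclusions and Further Work

We have derived the margin bounds for lists, trees and multilevel threshold functions from a single experiment, a perceptron run in which every update is guessed. Updates from the sample control the margin error, and updates from the distribution control the true error.

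In the case of zero margin error, a logarithmic factor is unavoidable even for one hyperplane (Grønlund et al., 2020), although it can be removed for the particular hyperplane found by the support vector machine (Hanneke and Kontorovich, 2026). For positive margin error, Larsen and Schalburg (2025) determined the exact logarithmic factors for one hyperplane. We do not know the corresponding factors for lists, or whether an argument of the present kind can reach them.
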